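# Sharp Rounding and Approximability Bounds for Kiefer's Criteria in Optimal Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the information that is lost when a continuous design for $m$ parameters is replaced by $n$ experiments, for Kiefer's criteria $\Phi_p$ with $0<p<1$. We give a randomized rounding, valid for multiresponse experiments, whose expected value is bounded from below by moments of the Marchenko–Pastur law. For exact designs with replications, we obtain the worst-case efficiency in the limit where $m,n\to\infty$ with a fixed ratio. For $n\ge m$ it equals $1-\kappa_p\,m/n$, with an explicit constant $\kappa_p<1$. For designs with $n$ support points and free weights, we determine the best polynomial-time approximation factor at every rational ratio $n/m\ge 1$, assuming $NP\neq RP$. For single-response experiments and unrestricted $n$, this threshold for $\operatorname{trace}M^p$ is the fractional Catalan number $\Gamma(2p+1)/(\Gamma(p+1)\Gamma(p+2))$.

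*Keywords:* Optimal design of experiments, Kiefer's $p$-criterion, Randomized rounding, Determinantal processes, Marchenko–Pastur law, Hardness of approximation.

## 1 Introduction and statement of the problem

Most of the theory of optimal experimental design deals with *continuous* designs, in which the experimental effort can be divided at will [20]. These designs are computed by convex programming, but they must be rounded when only a few experiments can be run. Their practical value depends on how much information is lost in this last step.

Bouhtou, Gaubert and Sagnol [5] examined this question for multiresponse experiments and for the criteria $\operatorname{trace}M^p$ of the information matrix $M$, with $p\in[0,1]$. These criteria remain meaningful when there are too few experiments to estimate every parameter. They proved that the criteria are submodular, which gives the factor $1-1/e$ for the greedy algorithm. They also showed that selecting $n$ out of $s$ experiments by randomized rounding preserves a fraction $n/s$ of the optimal rank. Sagnol [22] then obtained rounding factors of order $(n/s)^{1-p}$. Like the efficiency bound $1-s/n$ of Pukelsheim and Rieder [21], these guarantees deteriorate as $s$ grows.

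Bounds in terms of the number $m$ of parameters were found later, for single-response experiments and $n\ge m$. The $D$-efficiency $1/e$ is due to Nikolov [18] and to Singh and Xie [23]; see [12,24] for matroid constraints. Volume sampling has efficiency $(n-m+1)/n$ for the $A$-criterion [7,19], and this bound extends to $0<p<1$ by Jensen's inequality. Other methods approach efficiency $1$ when $n/m$ is large [1,13]. For diagonal $0/1$ information matrices, Barman, Fawzi and Fermé [2] showed that the approximability threshold is the $p$-th moment of a Poisson variable. For general matrices and $0<p<1$, a setting which also arises in data selection [3], we know of no published sharp bound in terms of $n/m$.

Our aim is to provide such bounds. Section 2 describes the constants involved, and Section 3 presents the rounding and its analysis. We apply it to exact designs in Section 4, and to designs with a limited support in Section 5.

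Vectors are written in boldface, $[s]:=\{1,\dots,s\}$, and $|\mathbf w|:=\sum_i w_i$. Experiment $i\in[s]$ yields a noisy observation of $A_i\boldsymbol\theta$, where $\boldsymbol\theta\in\mathbb R^m$ is unknown, and its information matrix is $M_i:=A_i^TA_i\ne0$. The instance is *single-response* if every $A_i$ has one row. We assume that $\sum_iM_i\succ0$. Throughout the paper $p\in(0,1)$ is fixed, and we maximize

$$\varphi_p(\mathbf w):=\operatorname{trace}M(\mathbf w)^p,\qquad M(\mathbf w):=\sum_{i=1}^s w_iM_i .$$

Given a budget $n\in\mathbb N$, a *continuous design* is a vector $\mathbf w\ge0$ with $|\mathbf w|\le n$. It is an *$n$-point design* if it has at most $n$ nonzero coordinates, an *exact design* if its coordinates are integers, and a *binary design* if they lie in $\{0,1\}$. Each of these classes contains the next one. As in [5], *approximation factors* refer to $\varphi_p$. The *efficiency* of $\mathbf w$ relative to $\mathbf w'$ is $(\varphi_p(\mathbf w)/\varphi_p(\mathbf w'))^{1/p}$, which is the ratio of their $\Phi_p$-values.

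For $y\ge0$, the Marchenko–Pastur law [15], or free Poisson law, is

$$\mu_y:=(1-y)_+\,\delta_0+\frac{\sqrt{(4y-(u-1-y)^2)_+}}{2\pi u}\,du .$$

It has mean $y$, and it is the limiting spectrum of the information matrix of $ym$ random unit vectors of $\mathbb R^m$. We set

$$G_p(y):=\Big(\int u^p\,d\mu_y(u)\Big)^{1/p},\qquad \kappa_p:=\max_{y\ge0}\big(y-G_p(y)\big).$$

We shall see that this maximum is attained at a point $y_p\in(0,1]$. Finally, let

$$\eta_p(y):=\begin{cases}G_p(y)/y&\text{if }y\le y_p,\\ 1-\kappa_p/y&\text{if }y\ge y_p,\end{cases}\qquad C_p:=G_p(1)^p=\frac{\Gamma(2p+1)}{\Gamma(p+1)\Gamma(p+2)}.\tag{1}$$

Our results are the following.

* When $m,n\to\infty$ with $n/m\to y>0$, the worst-case efficiency of the best exact design, relative to the best continuous design, tends to $\eta_p(y)$ (Theorem 4.5).
* Let $p$ and $y\ge1$ be rational. On instances with $n\ge ym$, the best $n$-point design can be approximated in randomized polynomial time within any factor below $(G_p(y)/y)^p$. On single-response instances with arbitrary $n$, any factor below $C_p$ can be achieved (Theorem 5.1). Neither constant can be increased unless $NP=RP$ (Theorem 5.3).

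For instance, $\kappa_{1/2}\approx0.30$ and $C_{1/2}=8/(3\pi)\approx0.849$. The hardness result also covers exact and binary designs, but we do not determine their approximability thresholds (Remark 5.4).

## 2 The Marchenko–Pastur constants

We reduce $\varphi_p$ to determinants by means of the formula

$$u^p=\int_0^\infty\log(1+tu)\,d\nu_p(t),\qquad d\nu_p(t):=\frac{p\sin\pi p}{\pi}\,t^{-1-p}\,dt.\tag{2}$$

Let $L(y,t):=\int\log(1+tu)\,d\mu_y(u)$. This is a classical quantity, which we need in variational form. For $k\in[0,1]$, put

$$H(k):=-k\log k-(1-k)\log(1-k),\qquad \chi(k):=\int_0^k\log(1-u)\,du=-k-(1-k)\log(1-k).$$

**Lemma 2.1** *For all $y,t>0$,*

$$L(y,t)=\max_{0\le k\le\min(1,y)}\ \big\{k\log t+\chi(k)+yH(k/y)\big\},\tag{3}$$

*and the maximum is attained in the interior of the interval. The function $G_p^p$ is concave and nondecreasing on $[0,\infty)$.*

**Proof.** The expression in braces is strictly concave in $k$. Its maximizer is the root in $(0,\min(1,y))$ of $k=t(1-k)(y-k)$. This is the Marchenko–Pastur equation [15], whose solution is $k=\int\frac{tu}{1+tu}\,d\mu_y(u)$. Hence both sides of (3) have derivative $k/t$ in $t$, and both vanish as $t\to0$.

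The expression is jointly concave in $(k,y)$, so $L$ is concave in $y$. By (2), so is $G_p^p$. A nonnegative concave function on $[0,\infty)$ is nondecreasing. $\square$

**Lemma 2.2** *The function $y-G_p(y)$ attains its maximum at a point $y_p\in(0,1]$. The function $y\mapsto y\,\eta_p(y)$ is convex and is at most $G_p$. Moreover, $G_p(y)/y$ is nondecreasing on $[1,\infty)$.*

**Proof.** Write $G=G_p$ and $g=G^p$. The substitution $u=|1+\sqrt y\,e^{i\vartheta}|^2$ gives

$$g(y)=\frac{2y}{\pi}\int_0^\pi|1+\sqrt y\,e^{i\vartheta}|^{2p-2}\sin^2\vartheta\,d\vartheta .$$

By the binomial series, $g(y)=yS(y)$ for $y\le1$ and $g(y)=y^pS(1/y)$ for $y\ge1$, where $S={}_2F_1(-p,1-p;2;\cdot)$. Gauss's formula for $S(1)$ gives the value of $C_p$ in (1). Comparing coefficients shows that, on both $(0,1)$ and $(1,\infty)$,

$$(1-y)g''+2p\,g'-p(1+p)\,g/y=0 .$$

With $\xi:=G'/G$, this equation reads

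$$(y-1)\,G''/G=Q:=(1-p)(y-1)\xi^2+2p\,\xi-(1+p)/y .$$

Since $\xi'=Q/(y-1)-\xi^2$, differentiation gives

$$Q'=(1+p)\Big(\xi-\frac1y\Big)^2+2p\,Q\Big(\frac1{y-1}-\xi\Big).$$

Therefore $Q\cdot(G/|y-1|)^{2p}$ is nondecreasing on each of the two intervals. It tends to $0$ at infinity, so $G$ is concave on $(1,\infty)$. On $(0,1)$, the sign of $G''$ can change only from positive to negative. The slope of $G$ cannot jump upwards at $1$, because $g$ is concave. Thus, for some $y_1\le1$, the function $G$ is convex on $[0,y_1]$ and concave on $[y_1,\infty)$.

As $G(y)/y\to1$, the slopes of $G$ on $[y_1,\infty)$ are at least $1$. By Jensen's inequality, $G(y)<y$ for $y>0$. So $y-G(y)$ has a maximizer $y_p\in(0,y_1]$, and $G(y)/y$ is nondecreasing on $[1,\infty)$. On $[0,y_p]$, the function $G$ is convex with slopes at most $1$. Its continuation by $y-\kappa_p\le G(y)$ is therefore convex. $\square$

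## 3 Discrete concavity and the determinantal rounding

**Definition 3.1** A pair $(\mathbf x,P)$ with $\mathbf x\ge0$ and $P\succ0$ is *balanced* if $P$ commutes with $M(\mathbf x)$, and $\operatorname{trace}PM_i=1$ whenever $x_i>0$.

Given a balanced pair, choose an orthonormal basis $(\mathbf u_a)$ with $M(\mathbf x)\mathbf u_a=\lambda_a\mathbf u_a$ and $P\mathbf u_a=\alpha_a^{-1}\mathbf u_a$. Set $y_a:=\lambda_a/\alpha_a$. Then $\sum_ay_a=|\mathbf x|$, and $y_a$ may be regarded as the number of runs allotted to the direction $\mathbf u_a$.

In this section we ignore the experiments with $x_i=0$ and the directions with $\lambda_a=0$. Let $(\mathbf r_j)_{j\in\mathcal R}$ be the list of all the rows of the matrices $A_i$, and let $i(j)$ be the experiment to which row $j$ belongs. The vectors $\boldsymbol\psi_a\in\mathbb R^{\mathcal R}$ defined by

$$\psi_a(j):=\sqrt{x_{i(j)}/\lambda_a}\ \langle\mathbf r_j,\mathbf u_a\rangle$$

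are orthonormal. Hence $\pi_a(i):=\sum_{j:\,i(j)=i}\psi_a(j)^2$ is a probability distribution on the experiments, and

$$\sum_ay_a\pi_a(i)=x_i\operatorname{trace}PM_i=x_i.\tag{4}$$

Let $K=\sum_ak_a\boldsymbol\psi_a\boldsymbol\psi_a^T$ with $k_a\in[0,1]$. The *determinantal process* with kernel $K$ is the random set $R\subseteq\mathcal R$ obtained in two stages. First form a set $J$ which contains each $a$ independently with probability $k_a$. Then choose $R$ of cardinality $|J|$ with probability $\det(\psi_a(j))_{a\in J,j\in R}^2$. This process can be sampled in polynomial time, and its generating function is $\det(I+K\operatorname{Diag}(\mathbf z-\mathbf 1))$, see [11].

The *determinantal rounding* of $(\mathbf x,P)$ proceeds as follows.

1. Draw a set of rows from the determinantal process with $k_a=\min(1,y_a)$.
2. Let $n':=\sum_a(y_a-1)_+$. Draw $\lfloor n'\rfloor$ or $\lceil n'\rceil$ further rows, their number having mean $n'$. These rows are independent, with distribution proportional to $\sum_a(y_a-1)_+\psi_a(j)^2$.
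3. Return $\boldsymbol\sigma\in\mathbb N^s$, where $\sigma_i$ counts the drawn rows that belong to experiment $i$.

By (4), $\mathbb E\boldsymbol\sigma=\mathbf x$. The size $|\boldsymbol\sigma|$ is a sum of independent Bernoulli variables, at most $m+1$ of which are not constant. Consequently,

$$\operatorname{Var}|\boldsymbol\sigma|\le\min(m,|\mathbf x|).\tag{5}$$

Determinantal samples completed by independent samples were used for single-response designs in [6,7]. Here a single distribution must perform well for all the values of $t$ in (2) at once. We achieve this by comparing it, for each $t$, with a process adapted to that $t$.

Write $\Delta_jF(\boldsymbol\sigma):=F(\boldsymbol\sigma+\mathbf e_j)-F(\boldsymbol\sigma)$. We call $F$ *discretely concave* if the matrix $(\Delta_j\Delta_lF(\boldsymbol\sigma))_{j,l}$ is negative semidefinite for every $\boldsymbol\sigma$. Dughmi, Roughgarden and Yan [8] used this property of matroid rank functions to study Poisson rounding.

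**Lemma 3.2 (Comparison of kernels)** *Let $F:\mathbb N^{\mathcal R}\to\mathbb R$ be discretely concave, with polynomial growth, and let $\mathbf b\in\mathbb R_+^{\mathcal R}$. For $0\preceq K\preceq I$ with $K_{jj}\le b_j$, put*

$$\mathcal F(K):=\mathbb E\,F(\mathbf 1_R+\boldsymbol\Pi),$$

*where $R$ is determinantal with kernel $K$, and the $\Pi_j$ are independent Poisson variables with means $b_j-K_{jj}$. Then $0\preceq K'\preceq K$ implies $\mathcal F(K')\le\mathcal F(K)$.*

**Proof.** By continuity, it suffices to show that the derivative of $\mathcal F$ at a point $K\prec I$, in a direction $\dot K\succeq0$, is nonnegative. Let $Z=\operatorname{Diag}(\mathbf z)$ and $D=Z-I$. The generating function of $\mathbf 1_R+\boldsymbol\Pi$ is

$$\Gamma_K(\mathbf z)=\det(I+KD)\,\exp\operatorname{trace}\big((\operatorname{Diag}(\mathbf b)-K)D\big).$$

Its derivative in the direction $\dot K$ is

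$$\Gamma_K\operatorname{trace}\big[((I+KD)^{-1}-I)\dot KD\big]=-\Gamma_K\sum_{j,l}\big[(I+KD)^{-1}K\big]_{jl}\,\dot K_{jl}\,(z_j-1)(z_l-1).$$

Write $K(I-K)^{-1}=B^TB$. Then $I+KD=(I-K)(I+B^TBZ)$, so that

$$\det(I+KD)\,(I+KD)^{-1}K=\det(I-K)\ B^T\operatorname{adj}(I+BZB^T)\,B=:\sum_{S\subseteq\mathcal R}\Sigma_S\prod_{j\in S}z_j .$$

For every vector $\mathbf v$, the polynomial $\mathbf v^T\operatorname{adj}(I+BZB^T)\mathbf v$ is the coefficient of $z_0$ in $\det(I+BZB^T+z_0\mathbf v\mathbf v^T)$. By the Cauchy–Binet formula, it is multiaffine with nonnegative coefficients. Thus every $\Sigma_S$ is positive semidefinite.

Multiplying a generating function by $z_j-1$ amounts to applying $\Delta_j$ to $F$, and the Poisson tails justify termwise differentiation. The derivative of $\mathcal F$ is therefore

$$\sum_S\ \mathbb E\sum_{j,l}(\Sigma_S)_{jl}\ \dot K_{jl}\ \big(-\Delta_j\Delta_lF(\mathbf 1_S+\boldsymbol\Pi)\big).$$

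Each inner sum adds up the entries of the entrywise product of three positive semidefinite matrices. It is nonnegative by Schur's product theorem. $\square$

To apply this lemma to multiresponse experiments, we replace the determinant by a minorant, which is a version of the mixed characteristic polynomial of Marcus, Spielman and Srivastava [16]. Let $(d)_k:=d(d-1)\cdots(d-k+1)$, and use multi-index notation. Fix $t>0$ and write

$$g(\mathbf z):=\det(I+tM(\mathbf z))=\sum_{\boldsymbol\tau}c_{\boldsymbol\tau}\mathbf z^{\boldsymbol\tau},\qquad F_t(\boldsymbol\sigma):=\log\sum_{\boldsymbol\tau}c_{\boldsymbol\tau}(\boldsymbol\sigma)_{\boldsymbol\tau}.$$

As $c_{\boldsymbol\tau}\ge0$ and $c_{\mathbf 0}=1$, we have $0\le F_t(\boldsymbol\sigma)\le\log\det(I+tM(\boldsymbol\sigma))$.

**Lemma 3.3** *The function $F_t$ is discretely concave.*

**Proof.** Let $f:=\prod_i(1+\partial_i)^{\sigma_i}g$, so that $F_t(\boldsymbol\sigma)=\log f(\mathbf 0)$. The polynomial $g$ is real stable, and the operators $1+\partial_i$ preserve real stability. A real stable polynomial with nonnegative coefficients is log-concave on the positive orthant (see [4,10,16] for these facts). Denote by $f,f_i,f_{il}$ the values of $f$ and of its partial derivatives at $\mathbf 0$. It follows that the matrix

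$$q_{il}:=\frac{f_if_l-ff_{il}}{(f+f_i)(f+f_l)}$$

is positive semidefinite. Its diagonal entries are smaller than $1$, hence $|q_{il}|<1$ for all $i,l$. Now

$$-\Delta_i\Delta_lF_t(\boldsymbol\sigma)=-\log\frac{f\,(f+f_i+f_l+f_{il})}{(f+f_i)(f+f_l)}=-\log(1-q_{il})=\sum_{k\ge1}\frac{q_{il}^k}{k},$$

and this matrix is positive semidefinite by Schur's product theorem. $\square$

**Theorem 3.4 (Marchenko–Pastur bound)** *The determinantal rounding $\boldsymbol\sigma$ of a balanced pair satisfies*

$$\mathbb E\log\det(I+tM(\boldsymbol\sigma))\ \ge\ \sum_aL(y_a,t\alpha_a)\qquad\text{for all }t>0 .$$

*In particular,* $\mathbb E\,\varphi_p(\boldsymbol\sigma)\ge\sum_a\alpha_a^p\,G_p(y_a)^p$.

**Proof.** Regard $F_t$ as a function of the row counts. It is still discretely concave. Its expectation is then a concave function of the number of rows drawn in Step 2, and so it does not increase if this number is replaced by a Poisson variable of mean $n'$. Therefore $\mathbb EF_t(\boldsymbol\sigma)\ge\mathcal F(K)$, where $K$ is the kernel of Step 1 and $b_j=\sum_ay_a\psi_a(j)^2$.

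Now let $k_a$ be the maximizer in (3) for $L(y_a,t\alpha_a)$, and put $K':=\sum_ak_a\boldsymbol\psi_a\boldsymbol\psi_a^T\preceq K$. Lemma 3.2 gives

$$\mathbb EF_t(\boldsymbol\sigma)\ge\mathcal F(K')=\mathbb EF_t(\boldsymbol\sigma'),\qquad\boldsymbol\sigma':=\boldsymbol\tau+\boldsymbol\Pi .$$

Here $\boldsymbol\tau$ counts, for each experiment, the rows of a determinantal sample with kernel $K'$. The $\Pi_i$ are independent Poisson variables with means $\beta_i:=\sum_a(y_a-k_a)\pi_a(i)$. By (4), $\mathbb E\boldsymbol\sigma'=\mathbf x$.

Let $J$ be the set of directions used to draw $\boldsymbol\tau$. The Cauchy–Binet formula gives $c_{\boldsymbol\tau}\mathbf x^{\boldsymbol\tau}=\sum_J\Pr(\boldsymbol\tau\mid J)\prod_{a\in J}t\lambda_a$. By Jensen's inequality, applied conditionally on $\boldsymbol\tau$,

$$\mathbb E\log\frac{c_{\boldsymbol\tau}\mathbf x^{\boldsymbol\tau}}{\Pr(\boldsymbol\tau)}\ \ge\ \mathbb E\log\frac{\prod_{a\in J}t\lambda_a}{\Pr(J)}=\sum_a\big(k_a\log(t\lambda_a)+H(k_a)\big).\tag{6}$$

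In the same way, conditionally on $\boldsymbol\sigma'$,

$$\mathbb EF_t(\boldsymbol\sigma')\ \ge\ \mathbb E\log\frac{c_{\boldsymbol\tau}(\boldsymbol\sigma')_{\boldsymbol\tau}}{\Pr(\boldsymbol\tau\mid\boldsymbol\sigma')}=\mathbb E\log\frac{c_{\boldsymbol\tau}\ \boldsymbol\sigma'!\ \Pr(\boldsymbol\sigma')}{\Pr(\boldsymbol\tau)\,e^{-|\boldsymbol\beta|}\,\boldsymbol\beta^{\boldsymbol\Pi}} .$$

The relative entropy of $\boldsymbol\sigma'$ with respect to independent Poisson variables of means $x_i$ is nonnegative. This means that $\mathbb E\log(\boldsymbol\sigma'!\Pr(\boldsymbol\sigma'))\ge\sum_i(x_i\log x_i-x_i)$. Since $\mathbb E\boldsymbol\tau=\mathbf x-\boldsymbol\beta$, we obtain

$$\mathbb EF_t(\boldsymbol\sigma')\ \ge\ \mathbb E\log\frac{c_{\boldsymbol\tau}\mathbf x^{\boldsymbol\tau}}{\Pr(\boldsymbol\tau)}-\sum_ak_a+\sum_i\beta_i\log\frac{x_i}{\beta_i}.\tag{7}$$

By (4) and the log-sum inequality, the last sum is at least $\sum_a(y_a-k_a)\log\frac{y_a}{y_a-k_a}$. We insert this bound and (6) into (7). As $\lambda_a=\alpha_ay_a$, direction $a$ contributes

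$$k_a\log(t\alpha_a)+\chi(k_a)+y_aH(k_a/y_a)=L(y_a,t\alpha_a).$$

This proves the first claim. The law of $\boldsymbol\sigma$ does not depend on $t$, so the second claim follows from (2). $\square$

**Remark 3.5** By Löwner's theorem, a continuous nondecreasing function $\phi$ with $\phi(0)=0$ and with an operator antitone derivative is the sum of a linear function and of a mixture of the functions $\log(1+tu)$. Hence the same random design satisfies $\mathbb E\operatorname{trace}\phi(M(\boldsymbol\sigma))\ge\sum_a\int\phi(\alpha_au)\,d\mu_{y_a}(u)$ for all these submodular criteria of [22].

## 4 Approximation factor for exact designs

The rounding may draw slightly more than $n$ experiments. We remove the excess by submodularity.

**Lemma 4.1 (Pruning)** *Let $\mathbf w$ be a sum of $N$ nonnegative multiples of coordinate vectors. One can select at most $n$ of these terms, with sum $\hat{\mathbf w}$, such that $\varphi_p(\mathbf w)\le\max(1,N/n)\,\varphi_p(\hat{\mathbf w})$.*

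**Proof.** The criterion is a submodular function of the set of terms [5, Theorem 2.2]. So the $N$ losses caused by deleting one term add up to at most $\varphi_p(\mathbf w)$. Deleting the cheapest term preserves a fraction $(N-1)/N$ of the value. We repeat this while more than $n$ terms remain. $\square$

Next we choose the pair to be rounded. It reserves a fixed number of runs for each direction, and distributes the other runs proportionally. This imitates the efficient apportionment of [21], with eigendirections in the role of support points.

**Proposition 4.2** *For every $r\in[m]$ there is a balanced pair with $|\mathbf x|=n$ whose rounding satisfies*

$$\mathbb E\,\varphi_p(\boldsymbol\sigma)\ \ge\ \eta_p(n/r)^p\,\varphi_p(\mathbf w)$$

*for all continuous designs $\mathbf w$ with $\operatorname{rank}M(\mathbf w)\le r$.*

**Proof.** By Lemma 2.2, the function $y\,\eta_p(y)$ has a supporting line $\beta(y-\gamma)$ at $n/r$. We have $\beta>0$, $0\le\gamma<n/r$, and

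$$G_p(y)\ge\beta(y-\gamma)\ \text{ for all }y\ge0,\qquad\beta(n-\gamma r)=n\,\eta_p(n/r).$$

Let $q:=p/(1-p)$. For $P\succ0$, denote the eigenvalues of $P^{-1}$ by $\alpha_1\ge\dots\ge\alpha_m$. Consider the problem

$$\min_{P\succ0,\ \operatorname{trace}PM_i\le1\ (i\in[s])}\quad\max_{|J|=r}\ \Big\{\gamma\sum_{a\in J}\log\alpha_a+\frac{n-\gamma r}{q}\log\sum_{a\in J}\alpha_a^q\Big\}.\tag{8}$$

The objective is a symmetric convex function of the eigenvalues of $P$, so it is convex in $P$ [14]. The feasible set is bounded and has an interior point, and the objective tends to infinity as $P$ becomes singular. Hence there is a minimizer $P$, together with multipliers $\mathbf x\ge0$ supported on the tight constraints, such that $-M(\mathbf x)$ is a subgradient of the objective at $P$.

A subgradient of a convex spectral function is diagonal in some eigenbasis of $P$, and its diagonal is a subgradient of the underlying symmetric function [14]. Every maximizing set $J$ in (8) indexes $r$ largest values $\alpha_a$. Thus $(\mathbf x,P)$ is balanced, and with $Z:=\sum_{a\le r}\alpha_a^q$ we have

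$$y_a=\omega_a\Big(\gamma+(n-\gamma r)\frac{\alpha_a^q}{Z}\Big),$$

where $\boldsymbol\omega$ is a convex combination of the indicator vectors of the maximizing sets. In particular $\sum_a\omega_a=r$ and $\sum_a\omega_a\alpha_a^q=Z$, so that $|\mathbf x|=n$.

By concavity, $G_p(\omega y)^p\ge\omega\,G_p(y)^p$ for $\omega\in[0,1]$. Since $p+pq=q$, Theorem 3.4 yields

$$\mathbb E\,\varphi_p(\boldsymbol\sigma)\ge\sum_a\omega_a\alpha_a^p\Big(\beta(n-\gamma r)\frac{\alpha_a^q}{Z}\Big)^p=\eta_p(n/r)^p\,n^pZ^{1-p}.$$

On the other hand, let $\ell_1\ge\dots\ge\ell_r$ be the largest eigenvalues of $M(\mathbf w)$, the others being zero. Then $\sum_{a\le r}\ell_a/\alpha_a\le\operatorname{trace}PM(\mathbf w)\le n$. Hölder's inequality gives $\varphi_p(\mathbf w)\le n^pZ^{1-p}$. $\square$

We now prepare the matching upper bound. Comparing sums with integrals, and using $\chi(k)\ge-k^2$, we get

$$e^{-k^2/d}\ \le\ (d)_k/d^k\ \le\ e\,d\ e^{d\chi(k/d)}\qquad(0\le k\le d).\tag{9}$$

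Moreover, $\binom Nk\le e^{NH(k/N)}$ and Lemma 2.1 give

$$\sum_{k\le\min(m,N)}t^k\,e^{m\chi(k/m)}\binom Nk\ \le\ (m+1)\,e^{mL(N/m,\,t)}.\tag{10}$$

For $T>1$, put $f_T(M):=\int_{1/T}^T\log\det(I+tM)\,d\nu_p(t)$.

**Lemma 4.3** *Given $C,\varepsilon>0$, there is a $T$, independent of $m$, such that $\operatorname{trace}M^p\le f_T(M)+\varepsilon m$ for all $M\succeq0$ of order $m$ with $\operatorname{trace}M\le Cm$. For $B\succeq0$, the map $U\mapsto f_T(UBU^T)$ is Lipschitz in the Frobenius norm, with constant $c_T\sqrt{\operatorname{trace}B}$, where $c_T$ depends only on $T$ and $p$.*

**Proof.** The first claim follows from (2) and $\log\det(I+tM)\le m\log(1+Ct)$. For the second, set $V=UB^{1/2}$. The gradient of $\log\det(I+tVV^T)$ in $V$ is $2t(I+tVV^T)^{-1}V$, which has operator norm at most $\sqrt t$. The gradient in $U$ therefore has Frobenius norm at most $\sqrt{t\operatorname{trace}B}$. $\square$

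**Lemma 4.4** *Fix $y,\varepsilon>0$. For all large $m$, there is a single-response instance in $\mathbb R^m$ such that $\frac ms\sum_iM_i\succeq(1-\varepsilon)I$, and such that every $\boldsymbol\sigma\in\mathbb N^s$ with $|\boldsymbol\sigma|\le ym$ satisfies*

$$\varphi_p(\boldsymbol\sigma)\le m\big(G_p(|\boldsymbol\sigma|/m)^p+3\varepsilon\big).$$

**Proof.** Take $s=m^2$ independent Gaussian rows with covariance $I/m$. With probability tending to $1$, the first property holds and every row has squared norm at most $2$. Choose $T$ by Lemma 4.3 with $C=2y$.

The expected Gram determinant of $k$ distinct rows is $(m)_k/m^k$. For fixed $\boldsymbol\sigma$, we thus have

$$\mathbb E\det(I+tM(\boldsymbol\sigma))=\sum_kt^k\,\frac{(m)_k}{m^k}\,e_k(\boldsymbol\sigma),$$

where the elementary symmetric function $e_k(\boldsymbol\sigma)$ is at most $\binom{|\boldsymbol\sigma|}{k}$. By (9), (10) and Jensen's inequality,

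$$\mathbb Ef_T(M(\boldsymbol\sigma))\le m\,G_p(|\boldsymbol\sigma|/m)^p+O(\log m).$$

By Lemma 4.3 and Gaussian concentration, $f_T(M(\boldsymbol\sigma))$ exceeds its mean by $\varepsilon m$ with probability $e^{-\Omega(m^2)}$. There are only $e^{O(m\log m)}$ vectors $\boldsymbol\sigma$, so a union bound concludes the proof. $\square$

**Theorem 4.5 (Efficiency of exact designs)** *Every instance has an exact design whose efficiency, relative to the best continuous design, is at least*

$$\eta_p(n/m)\,\Big(1+\frac{\sqrt{\min(m,n)}}{2n}\Big)^{-1/p}.$$

*Conversely, for every $y>0$ there are single-response instances with $m\to\infty$ and $n/m\to y$ in which the efficiency of the best exact design tends to $\eta_p(y)$.*

**Proof.** Apply Proposition 4.2 with $r=m$, and prune $\boldsymbol\sigma$ to an exact design $\hat{\boldsymbol\sigma}$. Since $\mathbb E|\boldsymbol\sigma|=n$, inequality (5) gives

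$$\mathbb E\max(1,|\boldsymbol\sigma|/n)\le1+\frac{\sqrt{\min(m,n)}}{2n}.\tag{11}$$

By Lemma 4.1, the best outcome $\hat{\boldsymbol\sigma}$ satisfies the first claim.

For the converse, take $n=\lfloor ym\rfloor$ and the instances of Lemma 4.4, with $\varepsilon\to0$. The uniform continuous design has value at least $m(y^p-o(1))$, and every exact design has value at most $m(G_p(y)^p+o(1))$. This settles the case $y\le y_p$.

If $y>y_p$, put $\omega:=(y-y_p)/G_p(y_p)$. Add one parameter, and one experiment which observes this parameter alone, with information $(\omega m)^{(1-p)/p}$. An exact design with $zm$ runs among the old experiments has value at most

$$m\big(G_p(z)^p+\omega^{1-p}(y-z)^p+o(1)\big).$$

The main term is concave in $z$. The concave function $G_p(z)^p$ is touched from below at $y_p$ by $(z-\kappa_p)^p$, so its derivative there is $p\,G_p(y_p)^{p-1}$. Hence the main term is stationary at $z=y_p$, and its maximum is $m(1+\omega)G_p(y_p)^p$.

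A continuous design which splits the budget in the ratio $1:\omega$ has value at least $m((1+\omega)^{1-p}y^p-o(1))$. The efficiency of exact designs is therefore at most $(1+\omega)G_p(y_p)/y+o(1)=1-\kappa_p/y+o(1)$. $\square$

**Remark 4.6** In a single-response instance, every exact design has an information matrix of rank at most $r=\min(m,n)$, and $\eta_p(n/r)\ge1-\kappa_p$. Suppose, as in [5], that the convex program has been solved exactly. Then Proposition 4.2, Lemma 4.1 and (11) show that the pruned rounding approximates the best exact design, in expectation, within the factor $(1-\kappa_p)^p-1/(2\sqrt n)$. This holds for all $m$ and $s$.

## 5 Approximability of $n$-point designs

In this section $p$ and the entries of the matrices $A_i$ are rational. Spectral quantities and sampling probabilities are computed to polynomially many bits, and the resulting errors are absorbed in $\varepsilon$.

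When the weights are free, the experiments can be rescaled so that any continuous design of full rank belongs to a balanced pair. For single-response instances with $n\ge m$, the rounding below is the leveraged volume sampling of [7]. For $n<m$, the relaxation adapts an idea that Nikolov [18] used for volumes.

**Theorem 5.1 (Approximability of $n$-point designs)** *Fix $\varepsilon>0$ and $y\ge1$. There is a randomized polynomial-time algorithm which returns, with probability at least $2/3$, an $n$-point design whose value is at least*

*(i) $(G_p(y)/y)^p-\varepsilon$ times that of the best continuous design, if $n\ge ym$;*

*(ii) $C_p-\varepsilon$ times that of the best $n$-point design, if the instance is single-response.*

**Proof.** By (i), we may assume that $n<m$ in (ii). Denote by $c$ the constant $(G_p(y)/y)^p$ or $C_p$, and by $\varphi^*$ the corresponding optimal value. We may assume that $3\varepsilon<c$.

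In case (i), we maximize $\varphi_p(\mathbf x)$ over the continuous designs and set $y_a:=n/m$. In case (ii), we maximize instead

$$\max\Big\{\sum_ay_a^{1-p}\lambda_a^p\ :\ 0\le y_a\le1,\ \sum_ay_a=n\Big\},$$

where the $\lambda_a$ are the eigenvalues of $M(\mathbf x)$, and we keep the optimal $y_a$. This objective is symmetric and concave in the eigenvalues, hence concave in $\mathbf x$. It coincides with $\varphi_p$ on $n$-point designs, because their information matrices have rank at most $n$. In both cases we find in polynomial time a design $\mathbf x$ with objective value at least $(1-\varepsilon)\varphi^*$. We can ensure $M(\mathbf x)\succ0$ by mixing in a small multiple of the uniform design, and then every $y_a$ is positive.

Let $P:=\sum_a(y_a/\lambda_a)\mathbf u_a\mathbf u_a^T$ and $\rho_i:=\operatorname{trace}PM_i$. The weights $\rho_ix_i$ and the matrix $P$ form a balanced pair for the matrices $M_i/\rho_i$. Let $\boldsymbol\sigma$ be its rounding, and put $w_i:=\sigma_i/\rho_i$. Then $\mathbb E\mathbf w=\mathbf x$ and $\mathbb E|\boldsymbol\sigma|=n$. Theorem 3.4 gives

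$$\mathbb E\,\varphi_p(\mathbf w)\ \ge\ \sum_a(\lambda_a/y_a)^p\,G_p(y_a)^p\ \ge\ (c-\varepsilon)\varphi^* .$$

The last step uses Lemma 2.2 in case (i), and the concavity bound $G_p(y_a)^p\ge y_aC_p$ in case (ii).

We prune $\mathbf w$ and rescale it to total weight $n$. The result $\tilde{\mathbf w}$ is an $n$-point design, and

$$\varphi_p(\mathbf w)\le X\,(|\mathbf w|/n)^p\,\varphi_p(\tilde{\mathbf w}),\qquad X:=\max(1,|\boldsymbol\sigma|/n).$$

Let $\delta:=\mathbb EX^{1/(1-p)}-1$. Since $\mathbb E|\mathbf w|\le n$, Hölder's inequality shows that every event $\mathcal A$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal A}\,X(|\mathbf w|/n)^p\big]\le(\Pr(\mathcal A)+\delta)^{1-p}.$$

Take $\mathcal A:=\{\varphi_p(\tilde{\mathbf w})\ge(c-3\varepsilon)\varphi^*\}$. As $\varphi_p(\tilde{\mathbf w})\le\varphi^*$ always holds, we get

$$c-\varepsilon\le(c-3\varepsilon)(1+\delta)+(\Pr(\mathcal A)+\delta)^{1-p}.$$

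If $\delta\le\frac12\varepsilon^{1/(1-p)}$, it follows that $\Pr(\mathcal A)\ge\frac12\varepsilon^{1/(1-p)}$, and a constant number of repetitions suffices.

In case (i) we have $|\boldsymbol\sigma|=n$, so $\delta=0$. In case (ii), the Chernoff bound shows that $\delta$ is small enough once $n$ exceeds a constant depending on $p$ and $\varepsilon$. For smaller $n$, we enumerate the supports and solve a convex program on each of them. Replacing $\varepsilon$ by $\varepsilon/3$ concludes the proof. $\square$

We now show that both factors are optimal. We follow the scheme of Feige's reduction for covering problems [9], in the version of [2], and we replace its partition systems by random tight frames.

An instance of *$h$-ary Label Cover* consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, together with maps $\pi_{f,v}:[R']\to[R]$ for $v\in f\in\mathcal E$. A labeling $c:\mathcal V\to[R']$ *strongly satisfies* the edge $f$ if the $h$ values $\pi_{f,v}(c(v))$ are all equal. It *weakly satisfies* $f$ if two of them are equal.

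**Proposition 5.2 (Barman et al. [2, Proposition 3.2])** *For all $h\ge2$ and $\delta>0$, it is NP-hard to distinguish the instances in which some labeling strongly satisfies every edge from those in which no labeling weakly satisfies more than a fraction $\delta$ of the edges.*

**Theorem 5.3 (Inapproximability)** *Let $y\ge1$ be rational and $\varepsilon_0>0$. Suppose that, on every single-response instance with $n=ym$, a randomized polynomial-time algorithm finds with probability $2/3$ an $n$-point design whose value is at least $(G_p(y)/y)^p+\varepsilon_0$ times that of the best binary design. Then $NP=RP$.*

**Proof.** Choose $T$ by Lemma 4.3, with $C=2y$ and accuracy $\varepsilon_0/4$. Then choose $\varepsilon\in(0,1)$ with $10\varepsilon\,\nu_p([1/T,T])\le\varepsilon_0/4$. We apply Proposition 5.2 with

$$h:=\lceil1/\varepsilon\rceil,\qquad\delta:=\varepsilon\,\big(\varepsilon^3/(2h)\big)^2 .$$

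*The instance.* Let $D$ be the degree of the hypergraph. Choose an integer $\ell$ such that $d':=h\ell$ and $d:=d'/y$ are integers, with $d$ a sufficiently large constant multiple of $R+R'$. Put $m:=d|\mathcal E|$ and $n:=ym=\ell D|\mathcal V|$. We split $\mathbb R^m$ into blocks of dimension $d$, one for each edge.

For every $f\in\mathcal E$ and $b\in[R]$, take the first $d$ rows of an independent Haar matrix of $SO(d')$. Denote their columns by $\mathbf u_{f,b,v,l}$, for $v\in f$ and $l\in[\ell]$, and place them in block $f$. Thus $\sum_{v,l}\mathbf u_{f,b,v,l}\mathbf u_{f,b,v,l}^T$ is the identity of this block.

Let $W$ be an orthogonal $D\times D$ matrix whose squared entries are at most $2/D$, such as the discrete cosine transform. At each vertex, we index its columns by the incident edges. The experiments are the $s=R'n$ vectors

$$\mathbf a_{v,c,l,j}:=\sum_{f\ni v}W_{jf}\ \mathbf u_{f,\pi_{f,v}(c),v,l}\qquad(v\in\mathcal V,\ c\in[R'],\ l\in[\ell],\ j\in[D]).$$

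They have norm at most $1$.

*Completeness.* If a labeling $c$ strongly satisfies every edge, select the $n$ experiments $\mathbf a_{v,c(v),l,j}$. Since $W$ is orthogonal, their information matrix is $I$. This binary design has value $m$.

*Soundness for a fixed design.* Assume now that no labeling weakly satisfies more than a fraction $\delta$ of the edges. Fix $\mathbf w\ge0$ with at most $n$ nonzero coordinates and $|\mathbf w|\le(1+\varepsilon)n$. Define

$$\omega_{v,c}:=\frac1{\ell D}\sum_{l,j}w_{v,c,l,j},\qquad\omega_v:=\sum_c\omega_{v,c},\qquad\omega_{f,b,v}:=\sum_{c:\ \pi_{f,v}(c)=b}\omega_{v,c}.$$

Call a triple $(f,b,v)$, and the columns $\mathbf u_{f,b,v,l}$, *heavy* if $\omega_{f,b,v}\ge\varepsilon^2$, and *light* otherwise. Call an edge $f$ *bad* if it contains a vertex with $\omega_v>2h/\varepsilon$, or if some $b$ forms heavy triples with two of its vertices.

The average of the $\omega_v$ is at most $2$. By regularity, at most a fraction $\varepsilon$ of the edges are bad for the first reason. Now label each vertex independently, with probabilities proportional to the $\omega_{v,c}$. Each remaining bad edge is weakly satisfied with probability at least $(\varepsilon^3/(2h))^2$. By the choice of $\delta$, there are at most $2\varepsilon|\mathcal E|$ bad edges in all.

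Let $U$ be the matrix formed by all the columns $\mathbf u_{f,b,v,l}$. Then $M(\mathbf w)=UBU^T$, where $B\succeq0$ is deterministic, has rank at most $n$, and has trace $|\mathbf w|$. The $\ell$ diagonal entries of $B$ attached to a triple $(f,b,v)$ add up to at most $2\ell\,\omega_{f,b,v}$.

For a set $J$ of columns of $U$, let $k_{f,b}$ be the number of its columns with indices $f,b$, and let $k_f:=\sum_bk_{f,b}$. Suppose for the moment that the Haar matrices are taken in $O(d')$. Then

$$\mathbb E\det(I+tM(\mathbf w))=\sum_Jt^{|J|}\det B_{JJ}\ \prod_f\frac{(d)_{k_f}}{\prod_b(d')_{k_{f,b}}}.\tag{12}$$

Indeed, the determinant equals $\sum_{|J|=|J'|}t^{|J|}\det B_{JJ'}\det(U_{J'}^TU_J)$. The terms with $J\ne J'$ have mean zero, since changing the sign of one column preserves the law of $U$. For $J=J'$, we expose the frames of a block one at a time. If the earlier columns span $k$ dimensions, we project the next frame on their orthogonal complement, and obtain $d-k$ rows of a Haar matrix. By the Cauchy–Binet formula and symmetry, the expected Gram determinant of $k_{f,b}$ of its columns is $(d-k)_{k_{f,b}}/(d')_{k_{f,b}}$. This proves (12).

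Only the sets with all $k_f\le d$ contribute. By (9) and the concavity of $\chi$, the product in (12) is at most

$$(ed)^{|\mathcal E|}\ y^{-|J|}\ e^{m\chi(|J|/m)}\ \exp\Big(\sum_{f,b}k_{f,b}^2/d'\Big).\tag{13}$$

The bad edges contribute at most $2\varepsilon m$ to the last sum. On any other edge we have $k_{f,b}\le\ell+k'_{f,b}$, where $k'_{f,b}$ counts the light columns. Call $(f,b)$ *overused* if $k'_{f,b}>\varepsilon d'$. Then $k_{f,b}^2/d'$ is at most $\varepsilon k_{f,b}+k'_{f,b}$ for an overused pair, and at most $2\varepsilon k_{f,b}$ otherwise. Hence

$$\sum_{f,b}k_{f,b}^2/d'\le4\varepsilon m+|J\cap\Omega|,$$

where $\Omega$ is the set of all the light columns of the overused pairs.

There are at most $2^{R|\mathcal E|}$ possible sets $\Omega$. Each edge has at most $1/\varepsilon$ overused pairs, so the diagonal entries of $B$ on $\Omega$ add up to at most $|\mathcal E|\,\varepsilon^{-1}h\cdot2\ell\varepsilon^2=2\varepsilon n$. Multiply the rows and the columns of $B$ indexed by $\Omega$ by $\sqrt e$. The new matrix has rank at most $n$ and trace at most $(1+5\varepsilon)n$. Maclaurin's inequality for its eigenvalues gives

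$$\sum_{|J|=k}e^{|J\cap\Omega|}\det B_{JJ}\le\binom nk(1+5\varepsilon)^k.$$

We combine this bound with (10), (12) and (13). Returning from $O(d')$ to $SO(d')$ is a conditioning, which costs another factor $2^{R|\mathcal E|}$. Therefore

$$\mathbb E\det(I+tM(\mathbf w))\le(m+1)\,(4^Red)^{|\mathcal E|}\,e^{9\varepsilon m}\,e^{mL(y,t/y)}\le e^{m(L(y,t/y)+10\varepsilon)},$$

provided that $d/R$ is large enough. Jensen's inequality and (2) now give

$$\mathbb Ef_T(M(\mathbf w))\le m\big((G_p(y)/y)^p+\varepsilon_0/4\big).$$

*Soundness for all designs.* Consider a function of independent Haar matrices of $SO(d')$ which is $\Lambda$-Lipschitz in the Frobenius norm. It exceeds its mean by $z$ with probability at most $\exp(-(d'-2)z^2/(24\Lambda^2))$, see [17, Theorem 5.17]. For $f_T(M(\mathbf w))$, Lemma 4.3 gives $\Lambda^2=O(m)$. So a deviation of $\varepsilon_0m/4$ has probability at most $e^{-c_0dm}$, for a constant $c_0>0$.

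Rounding the weights of an $n$-point design up to multiples of $\varepsilon$ does not decrease its value. It produces one of at most $2^{s+2n/\varepsilon}=e^{O(R'm)}$ vectors $\mathbf w$ of the kind considered above. If $d/R'$ is large enough, a union bound shows that, with probability at least $0.99$, every $n$-point design has value at most

$$m\big((G_p(y)/y)^p+3\varepsilon_0/4\big).$$

The instance has polynomial size. We sample its entries to polynomially many bits, which has a negligible effect because $|\operatorname{trace}M^p-\operatorname{trace}M'^p|\le m\|M-M'\|^p$. The assumed algorithm then distinguishes the two cases of Proposition 5.2 with bounded error. Thus $NP\subseteq BPP$, which implies $NP=RP$. $\square$

**Remark 5.4** Theorems 5.1 and 5.3 determine the approximability of $n$-point designs at every rational ratio $n/m\ge1$, and for single-response instances with unrestricted $n$. Exact and binary designs are $n$-point designs, so the hardness result applies to them as well. In particular, the binary problem of [5] cannot be approximated beyond $C_p$ unless $NP=RP$, even with one response per experiment. Our rounding may repeat experiments, and it gives no new algorithm for that problem. For single-response exact designs, a gap remains between the factor $(1-\kappa_p)^p$ of Remark 4.6 and the upper bound $C_p$. For $p=1/2$, these two numbers are approximately $0.836$ and $0.849$.
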